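\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bE}{\bm{E}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\Dx}{\bm{\Delta}_{x}}
\newcommand{\Dy}{\bm{\Delta}_{y}}
\newcommand{\hX}{\widehat{\bm{X}}}
\newcommand{\hY}{\widehat{\bm{Y}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

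\title{Balancing-Free Gradient Descent for Asymmetric Matrix Sensing:\\
A Short Proof with a Larger Basin of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rectangular low-rank matrix can be recovered from linear measurements by
running gradient descent on its two factors. Ma, Li and Chi proved that, under
the restricted isometry property, this method converges linearly with no penalty
on the imbalance of the factors. Their theorem requires an initialization within
$c_0\kappa^{-3/2}\sigma_{\min}^{1/2}$ of a balanced solution, where $\kappa$ and
$\sigma_{\min}$ are the condition number and the least nonzero singular value of
the matrix. This paper gives a short, self-contained proof. We apply a single
one-step inequality twice and find that the sum of the aligned error and the
unaligned error never increases. No optimal alignment matrix has to be
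constructed, characterized or tracked. The same argument enlarges the radius of
the basin to $\sigma_{\min}^{1/2}/160$, which matches the order obtained for
Procrustes Flow with a balancing penalty.
\end{abstract}

\noindent\textbf{Keywords:} low-rank matrix sensing, gradient descent, implicit
balancing, basin of attraction

\section{Introduction}

Many tasks in signal processing and statistics ask for a rank-$r$ matrix
$\bM_\star\in\RR^{n_1\times n_2}$ that is observed only indirectly. An economical
approach is to write the estimate as $\bX\bY^\top$, with
$\bX\in\RR^{n_1\times r}$ and $\bY\in\RR^{n_2\times r}$, and to run gradient
descent on
\[
f(\bX,\bY)=\mathcal{L}(\bX\bY^\top)
\]
for a suitable loss $\mathcal{L}$. The objective takes the same value at
$(\bX,\bY)$ and at $(\bX\bP,\bY\bP^{-\top})$ for every invertible $\bP$. It
therefore has minimizers at which one factor is huge and the other is tiny, and
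near those a fixed step size is unstable. The Procrustes Flow algorithm of Tu et
al.~\cite{tu} excludes them by adding a multiple of
$\|\bX^\top\bX-\bY^\top\bY\|_\F^2$ to $f$. Ma, Li and Chi~\cite{mlc} showed that,
for matrix sensing, this penalty can be dropped if the algorithm starts close to
a balanced solution.

\subsection{Where does the effort go in prior work?}

The analysis of \cite{mlc} measures the error of the $t$th iterate after
transforming it by the best invertible matrix $\bQ_t$. It shows that $\bQ_t$
exists and is stable under perturbation, derives its first-order optimality
condition, and uses that condition to prove contraction for matrix factorization.
Matrix sensing is then treated as a perturbation of matrix factorization.

Gradient descent commutes with orthogonal transformations, but not with general
invertible ones. For this reason the contraction argument asks that $\bQ_t$ stay
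within $O(\kappa^{-1/2})$ of an orthogonal matrix, where $\kappa$ is the
condition number of $\bM_\star$. This is secured by adding up the increments
$\|\bQ_{t+1}-\bQ_t\|$, which costs a further factor of $\kappa$. The two losses
together explain the factor $\kappa^{-3/2}$ in the radius of the basin.

\subsection{This paper: one inequality, used twice}

We prove a one-step inequality that holds for \emph{every} transformation giving
a small error, whether or not it is optimal. For nearly optimal transformations,
it says that the aligned error falls by a fixed multiple of the measurement
residual. For the identity, it says that the unaligned error rises by at most the
same amount. In short:
\begin{quote}
\emph{Any drift away from the balanced solution is paid for by progress in the
aligned error, so the sum of the two errors cannot increase.}
\end{quote}
This keeps the iterates in the basin and yields the theorem of \cite{mlc}, with
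the factor $\kappa^{-3/2}$ removed.

\subsection{Notation}

For a matrix $\bX$, we write $\|\bX\|$ for the spectral norm, $\|\bX\|_\F$ for
the Frobenius norm and $\sigma_k(\bX)$ for the $k$th largest singular value.
Matrices carry the trace inner product, and $\|\cdot\|_2$ is the Euclidean norm
of a vector. The $r\times r$ identity is $\bI$, the orthogonal group is
$\mathcal{O}^{r\times r}$, and $\bP^{-\top}=(\bP^{-1})^\top$. A pair of factors
is stacked as
$\bZ=\left[\begin{smallmatrix}\bX\\ \bY\end{smallmatrix}\right]$, and likewise
for $\bZ_t$ and $\bZ_\star$.

\section{Main Results}

Let $\bM_\star=\bU_\star\bSig_\star\bV_\star^\top$ be a compact singular value
decomposition of the rank-$r$ matrix $\bM_\star$. Put
$\sigma_{\min}=\sigma_r(\bM_\star)$ and
$\kappa=\sigma_1(\bM_\star)/\sigma_{\min}$, and fix the balanced factors
\[
\bX_\star=\bU_\star\bSig_\star^{1/2},\qquad
\bY_\star=\bV_\star\bSig_\star^{1/2}.
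\]
For an invertible $\bP\in\RR^{r\times r}$, the error of $\bZ$ after alignment by
$\bP$ is
\[
D_{\bP}(\bZ)\triangleq
\sqrt{\|\bX\bP-\bX_\star\|_\F^2+\|\bY\bP^{-\top}-\bY_\star\|_\F^2}.
\]
In particular, $D_{\bI}(\bZ)=\|\bZ-\bZ_\star\|_\F$. The distance introduced in
\cite{mlc} is
\[
\dist(\bZ,\bZ_\star)\triangleq\inf_{\bP\ \text{invertible}}D_{\bP}(\bZ).
\]

\subsection{The sensing model and the algorithm}

We observe $\bm{y}=\cA(\bM_\star)$, where $\cA:\RR^{n_1\times n_2}\to\RR^m$ is a
linear map with adjoint $\cA^*$, and we minimize
$f(\bX,\bY)=\frac12\|\cA(\bX\bY^\top)-\bm{y}\|_2^2$. The gradient iteration of
\cite[Algorithm~1]{mlc} with constant step size $\eta$ is
\begin{equation}\label{eq:gd}
\bX_{t+1}=\bX_t-\frac{\eta}{\|\bY_0\|^2}\,\bG_t\bY_t,\qquad
\bY_{t+1}=\bY_t-\frac{\eta}{\|\bX_0\|^2}\,\bG_t^\top\bX_t,
\end{equation}
where $\bG_t=\cA^*\cA(\bX_t\bY_t^\top-\bM_\star)$.

\subsection{Local linear convergence}

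Our only assumption on the measurements is the restricted isometry property
(RIP) of \cite{rfp}.

\begin{definition}[RIP]
The map $\cA$ has the rank-$k$ RIP with constant $\delta_k\in[0,1)$ if every
matrix $\bM$ of rank at most $k$ obeys
\[
(1-\delta_k)\|\bM\|_\F^2\le\|\cA(\bM)\|_2^2\le(1+\delta_k)\|\bM\|_\F^2 .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $\cA$ have the rank-$2r$ RIP with $\delta_{2r}\le1/2$, and let
$0<\eta\le1/4$. Assume that
\begin{equation}\label{eq:basin}
\|\bZ_0\bR-\bZ_\star\|_\F\le\frac{1}{160}\,\sigma_{\min}^{1/2}
\qquad\text{for some }\bR\in\mathcal{O}^{r\times r}.
\end{equation}
Then, for every $t\ge0$, the iterates \eqref{eq:gd} obey
\[
\dist(\bZ_t,\bZ_\star)\le\Big(1-\frac{\eta}{16\kappa}\Big)^t
\dist(\bZ_0,\bZ_\star)
\qquad\text{and}\qquad
\|\bZ_t\bR-\bZ_\star\|_\F\le2\|\bZ_0\bR-\bZ_\star\|_\F .
\]
\end{theorem}

Theorem~1 of \cite{mlc} is the first conclusion with rate $1-\eta/(50\kappa)$,
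under a sufficiently small $\delta_{2r}$ and with radius
$c_0\kappa^{-3/2}\sigma_{\min}^{1/2}$ in \eqref{eq:basin}. Since $\kappa\ge1$, it
follows from Theorem~\ref{thm:main}. The radius in \eqref{eq:basin} has the same
order as that of Procrustes Flow~\cite{tu}, which closes a gap that \cite{mlc}
leaves to future work. The second conclusion says that the whole trajectory
stays near one balanced solution. We have not optimized the constants.

\subsection{Consequence for spectral initialization}

Let $\bU\bSig\bV^\top$ be a rank-$r$ truncated singular value decomposition of
$\cA^*(\bm{y})$, and take $\bX_0=\bU\bSig^{1/2}$ and $\bY_0=\bV\bSig^{1/2}$. The
initialization bound of \cite{tu}, in the form recalled in
\cite[Section~2.3]{mlc}, is
\[
\min_{\bR\in\mathcal{O}^{r\times r}}\|\bZ_0\bR-\bZ_\star\|_\F
\le C\delta_{4r}\,\|\bM_\star\|_\F/\sigma_{\min}^{1/2}
\]
for an absolute constant $C$. Hence Theorem~\ref{thm:main} applies once
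$\delta_{4r}$ is below a small constant times $\sigma_{\min}/\|\bM_\star\|_\F$.
For sensing matrices with independent $\mathcal{N}(0,1/m)$ entries, the rank-$k$
RIP with constant $\delta$ holds with high probability when
$m\gtrsim(n_1+n_2)k/\delta^2$~\cite{cp}. It therefore suffices that
\[
m\gtrsim(n_1+n_2)\,r\,\|\bM_\star\|_\F^2/\sigma_{\min}^2,
\]
which saves a factor of $\kappa^3$ over the corresponding bound in \cite{mlc}.
The two results quoted here are not used in the proof of Theorem~\ref{thm:main}.

\section{Related Work}

The closest work is that of Ma, Li and Chi~\cite{mlc}. The convergence statement
and the distance are theirs, as is the device of testing a new iterate against an
alignment of the previous one. Cui and Xu~\cite{cx} recently treated general
losses and noise by turning the optimality condition for $\bQ_t$ into an
auxiliary regularizer that makes the objective locally strongly convex. Their
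argument also establishes that $\bQ_t$ exists and stays near an orthogonal
matrix, and the basin in their Theorem~2 also shrinks polynomially with $\kappa$.

Balancing has been shown to be dispensable in several other settings. These
include matrix factorization~\cite{dhl,yd} and matrix sensing~\cite{ssx} from a
small random initialization, matrix completion~\cite{zhang}, nonsmooth
formulations~\cite{char} and scaled gradient descent~\cite{tmc}.

Several of our ingredients have precedents. Expanding a squared distance and
bounding the cross term is the regularity-condition method of \cite{cls,tu}.
Comparing that cross term with the loss, and the loss with the distance,
corresponds to the aiming and quadratic growth conditions of Liu et
al.~\cite{liu}. Error bounds of the same kind as Lemma~\ref{lem:error} appear in
\cite{tu,char,tmc}. Allowing the distance to a fixed solution to grow by summable
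amounts is the idea of quasi-Fej\'er monotonicity~\cite{comb}. Oymak and
Soltanolkotabi~\cite{os} confine gradient descent with a related potential, which
combines the residual with the distance travelled. What we add is
Lemma~\ref{lem:align}, the resulting inequality for arbitrary accurate
alignments, and its use to control both errors at once.

\section{Proof of Theorem~\ref{thm:main}}

We first normalize the problem. We then state three lemmas, whose proofs are in
the appendix, and deduce the theorem from them.

The iteration \eqref{eq:gd} and the distance are preserved when every $\bZ_t$ is
replaced by $\bZ_t\bR$. The iteration and the theorem are also preserved when all
factors are multiplied by $\lambda>0$ and $\bM_\star$ by $\lambda^2$. We may thus
assume, here and in the appendix, that
\[
\bR=\bI,\qquad\sigma_{\min}=1,\qquad
\eps\triangleq\|\bZ_0-\bZ_\star\|_\F\le\frac1{160}.
\]
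The singular values of $\bX_\star$ and $\bY_\star$ now range from $1$ to
$\sqrt\kappa$. Put $h=\eta/\kappa$, and write the two step sizes in \eqref{eq:gd}
as $h\alpha$ and $h\beta$, where $\alpha=\kappa/\|\bY_0\|^2$ and
$\beta=\kappa/\|\bX_0\|^2$. Both $\|\bX_0\|$ and $\|\bY_0\|$ are within $\eps$ of
$\sqrt\kappa$, so
\begin{equation}\label{eq:steps}
|\alpha-1|\le3\eps/\sqrt\kappa,\qquad|\beta-1|\le3\eps/\sqrt\kappa .
\end{equation}

\subsection{Alignment without optimality}

Multiplying the update of $\bX$ by $\bP$ produces the matrix $\alpha\bY\bP$,
whereas $D_{\bP}$ controls $\bY\bP^{-\top}$. The mismatch is harmless. The
factors $\bX_\star$ and $\bY_\star$ differ by a partial isometry acting on the
left, so a matrix that aligns one factor from the right also aligns the other.

\begin{lemma}[Alignment]\label{lem:align}
If $D_{\bI}(\bZ)\le2\eps$ and $D_{\bP}(\bZ)\le2\eps$, then
\[
\|\alpha\bY\bP-\bY_\star\|\le10\eps,\qquad
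\|\beta\bX\bP^{-\top}-\bX_\star\|\le10\eps .
\]
\end{lemma}

\subsection{Two bounds in terms of the residual}

We measure progress by the residual
$e(\bZ)\triangleq\|\cA(\bX\bY^\top-\bM_\star)\|_2$.

\begin{lemma}[Error bound]\label{lem:error}
If $D_{\bI}(\bZ)\le2\eps$, then $\dist(\bZ,\bZ_\star)\le2e(\bZ)$.
\end{lemma}

\begin{lemma}[One step]\label{lem:step}
If $D_{\bI}(\bZ_t)\le2\eps$ and $D_{\bP}(\bZ_t)\le2\eps$, then
\[
D_{\bP}(\bZ_{t+1})^2\le D_{\bP}(\bZ_t)^2-h\,e(\bZ_t)^2
+\frac h4\,e(\bZ_t)\,D_{\bP}(\bZ_t).
\]
\end{lemma}

\subsection{Completing the proof}

Write $d_t=\dist(\bZ_t,\bZ_\star)$, $\rho_t=\|\bZ_t-\bZ_\star\|_\F$ and
$e_t=e(\bZ_t)$. We show by induction that
\begin{equation}\label{eq:ind}
d_t+\rho_t\le2\eps .
\end{equation}
This holds for $t=0$ because $d_0\le\rho_0=\eps$. Assume it for some $t\ge0$.
Lemma~\ref{lem:error} then gives $d_t\le2e_t$.

\paragraph{The unaligned error rises by at most $he_t/8$.}
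Lemma~\ref{lem:step} with $\bP=\bI$ gives
\begin{equation}\label{eq:rho}
\rho_{t+1}\le\sqrt{\rho_t^2+he_t\rho_t/4}\le\rho_t+he_t/8 .
\end{equation}

\paragraph{The aligned error falls by at least $he_t/8$.}
Since $D_{\bI}(\bZ_t)\le2\eps$, the infimum defining $d_t$ may be restricted to
those $\bP$ with $D_{\bP}(\bZ_t)\le2\eps$. Taking this infimum in
Lemma~\ref{lem:step} gives
\[
d_{t+1}^2\le d_t^2-he_t^2+he_td_t/4\le d_t^2-he_t^2/2 .
\]
Thus $d_{t+1}\le d_t\le2e_t$, and so
$4e_t(d_t-d_{t+1})\ge d_t^2-d_{t+1}^2\ge he_t^2/2$. It follows that
\begin{equation}\label{eq:d}
d_{t+1}\le d_t-he_t/8 .
\end{equation}
(If $e_t=0$, this is just $d_{t+1}\le d_t$.)

\medskip
Adding \eqref{eq:rho} and \eqref{eq:d} proves \eqref{eq:ind} for $t+1$. Hence
$\rho_t\le2\eps$ for all $t$. Finally, \eqref{eq:d} and $e_t\ge d_t/2$ give
$d_{t+1}\le(1-h/16)\,d_t$ for all $t$. Since $h=\eta/\kappa$, the theorem
follows. \qed

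\section{Conclusions}

The local linear convergence of balancing-free gradient descent follows from an
error bound and a single one-step inequality. The argument applies directly to
the sensing operator and to the two step sizes of the algorithm, and its basin
has radius proportional to $\sigma_{\min}^{1/2}$ whatever the condition number.
We close with two settings that it does not cover.
\begin{itemize}
\item \emph{Noisy measurements.} With noise the residual does not tend to zero,
and the drift of the unaligned error would need a further argument.
\item \emph{Matrix completion.} The RIP fails for entrywise sampling, so one would
also have to control the row norms of the iterates.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:align}}

We have $\sigma_r(\bX)\ge1-2\eps$ and
$\|\bX(\bP-\bI)\|\le\|\bX\bP-\bX_\star\|+\|\bX-\bX_\star\|\le4\eps$. Hence
$\|\bP\|\le1+4\eps/(1-2\eps)\le1.1$. The matrix $\bW=\bV_\star\bU_\star^\top$
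satisfies $\|\bW\|=1$ and $\bW\bX_\star=\bY_\star$, so
$\|\bY-\bW\bX\|\le4\eps$. Therefore
\[
\|\bY\bP-\bY_\star\|
=\|(\bY-\bW\bX)\bP+\bW(\bX\bP-\bX_\star)\|\le4.4\eps+2\eps .
\]
By \eqref{eq:steps}, which also gives $\alpha\le1.02$, we get
$\|\alpha\bY\bP-\bY_\star\|\le6.4\alpha\eps+|\alpha-1|\sqrt\kappa\le10\eps$. For
the second bound, exchange the two factors and replace $(\bP,\bW,\alpha)$ by
$(\bP^{-\top},\bW^\top,\beta)$. \qed

\section{Proof of Lemma~\ref{lem:error}}

For any invertible $\bP$, the matrices $\Dx=\bX\bP-\bX_\star$ and
$\Dy=\bY\bP^{-\top}-\bY_\star$ satisfy
\begin{equation}\label{eq:split}
\bE\triangleq\bX\bY^\top-\bM_\star
=\Dx(\bY\bP^{-\top})^\top+\bX_\star\Dy^\top .
\end{equation}
We choose $\bP$ to make the two terms orthogonal. Let
$\bX_\star^\dagger=\bSig_\star^{-1/2}\bU_\star^\top$, which has norm one, and put
$\bS=\bX_\star^\dagger\bX=\bI+\bX_\star^\dagger(\bX-\bX_\star)$. Then
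$\sigma_r(\bS)\ge1-2\eps$, and we take $\bP=\bS^{-1}$. With this choice
$\bX_\star^\dagger\Dx=\bm{0}$, so the columns of $\Dx$ are orthogonal to those of
$\bX_\star$. Also,
$\sigma_r(\bY\bP^{-\top})\ge\sigma_r(\bY)\sigma_r(\bS)\ge(1-2\eps)^2$.
Pythagoras' theorem gives
\[
\|\bE\|_\F^2\ge(1-2\eps)^4\|\Dx\|_\F^2+\|\Dy\|_\F^2
\ge\tfrac12\dist(\bZ,\bZ_\star)^2 .
\]
Since $\bE$ has rank at most $2r$, the RIP gives
$e(\bZ)^2\ge\frac12\|\bE\|_\F^2$, and the claim follows. \qed

\section{Proof of Lemma~\ref{lem:step}}

Drop the subscript $t$, write $e=e(\bZ)$ and $D=D_{\bP}(\bZ)$, and define
$\Dx,\Dy,\bE$ as in \eqref{eq:split} for the given $\bP$. Put
$\hY=\alpha\bY\bP$ and $\hX=\beta\bX\bP^{-\top}$. One step of \eqref{eq:gd} turns
$\Dx$ into $\Dx-h\bG\hY$ and $\Dy$ into $\Dy-h\bG^\top\hX$. Thus
\begin{equation}\label{eq:expand}
D_{\bP}(\bZ_{t+1})^2=D^2-2h\big\langle\bG,\ \Dx\hY^\top+\hX\Dy^\top\big\rangle
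+h^2\big(\|\bG\hY\|_\F^2+\|\bG^\top\hX\|_\F^2\big).
\end{equation}
We use the RIP only through the bound $\|\cA(\bM)\|_2\le\frac54\|\bM\|_\F$ for
matrices of rank at most $2r$.

By \eqref{eq:split}, we have $\Dx\hY^\top+\hX\Dy^\top=\bE+\bN$, where
\[
\bN=\Dx(\hY-\bY_\star-\Dy)^\top+(\hX-\bX_\star)\Dy^\top
\]
has rank at most $2r$. Lemma~\ref{lem:align} and $\|\Dy\|\le2\eps$ give
$\|\bN\|_\F\le12\eps\|\Dx\|_\F+10\eps\|\Dy\|_\F\le16\eps D\le D/10$. The inner
product in \eqref{eq:expand} is therefore
\[
\langle\bG,\bE+\bN\rangle=e^2+\langle\cA(\bE),\cA(\bN)\rangle\ge e^2-eD/8 .
\]

Lemma~\ref{lem:align} also gives
$\|\hY\|\le\sqrt\kappa+10\eps\le\frac{17}{16}\sqrt\kappa$, so
\[
\|\bG\hY\|_\F=\max_{\|\bH\|_\F=1}\big\langle\cA(\bE),\cA(\bH\hY^\top)\big\rangle
\le\tfrac54\,e\,\|\hY\|\le\sqrt{2\kappa}\,e .
\]
The same bound holds for $\|\bG^\top\hX\|_\F$. Hence the last term of
\eqref{eq:expand} is at most $4\kappa h^2e^2=4\eta he^2\le he^2$. Substituting
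both estimates into \eqref{eq:expand} gives
$D_{\bP}(\bZ_{t+1})^2\le D^2-he^2+heD/4$. \qed

\end{document}
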